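# Dynamical quantum phase transitions in the planar limit of the interacting XXZ chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Loschmidt echo of a block of $N$ flipped spins in the infinite XXZ chain with $|\Delta|<1$, in the planar limit $N\to\infty$, $t=N\tau$. A dynamical phase transition in this limit was known only for free fermions. We prove three results. 1) For $\tau$ below an absolute constant, the amplitude equals that of an infinitely long block, up to an exponentially small *relative* error. 2) At every root of unity $\Delta=\cos(\pi p/q)$ with $|\Delta|<1$, each subsequential limit of the dynamical free energy is an explicit parabola at early times and loses analyticity at a finite time. 3) At $\Delta=\pm\frac12$, the free energy converges in $L^1$ up to and slightly beyond its first transition. There we determine the critical time, $\tau_{\rm cr}\approx0.391$, and the singularity, which is proportional to $(\tau-\tau_{\rm cr})^2/\ln(\tau-\tau_{\rm cr})$.

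## 1. Introduction

A dynamical quantum phase transition (DQPT) is a loss of analyticity, in time, of the rate function of a return probability [2]. Pérez-García, Santilli and Tierz [1] found one of an unusual kind. For a block of $N$ flipped spins in the XX chain, the logarithm of the echo is of order $N^2$ at times $t=N\tau$ [3], and its limit is singular at $\tau\approx0.331$. Bezzaz et al. [4] recently solved the saddle point problem on both sides of this transition and found a logarithmic singularity. Closely related determinants have been analysed rigorously through orthogonal polynomials [5].

All these works rely on a Toeplitz or Hankel determinant, which interactions destroy. The question that closes [1] is whether the transition can be characterized beyond free fermions. For the XXZ chain, non-analytic echoes have been computed by the Bethe ansatz after homogeneous quenches [6]. The block amplitude is known as an $N$-fold integral [7], whose asymptotics have not been extracted. For a single domain wall, Stéphan [8] derived a Fredholm determinant and observed Gaussian decay at roots of unity numerically. Its imaginary-time version has a hydrodynamic solution [9]. To our knowledge, no planar DQPT has been established or located at any $\Delta\neq0$.

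The obstacle is the size of the amplitude. At roots of unity it is as small as $e^{-cN^2}$, so the additive errors $e^{-cN}$ given by light-cone bounds say nothing. We use instead an exact expansion in the number of excitations exchanged between the two edges of the block.

## 2. Main results

We consider

$$H=-\sum_{j\in\mathbb Z}\Big[\sigma_j^-\sigma_{j+1}^++\sigma_j^+\sigma_{j+1}^-+\tfrac\Delta2(\sigma^z_j\sigma^z_{j+1}-1)\Big]$$

in the sector with $N$ down spins, where $\|H\|\le4N$. Thus the chain length is sent to infinity first, as in the first main result of [1]. Let $\psi_N$ be the state whose down spins occupy the sites $1,\dots,N$. The Loschmidt amplitude and the dynamical free energy are

$$\mathcal G_N(t)=\langle\psi_N|e^{-itH}|\psi_N\rangle,\qquad f_N(\tau)=-\frac1{2N^2}\ln|\mathcal G_N(N\tau)|^2 .$$

Rotating every second spin by $\pi$ about the $z$ axis shows that $\Delta\mapsto-\Delta$ conjugates $\mathcal G_N$. We write $\Delta=\pm\cos\gamma$ with $0<\gamma\le\pi/2$, and take the plus sign in the proofs.

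> **Main result 1.** There are absolute constants $\tau_0,C>0$ such that, for every $|\Delta|<1$, the limit $\mathcal G_\infty(t)=\lim_N\mathcal G_N(t)$ exists and
> $$|\mathcal G_N(t)-\mathcal G_\infty(t)|\le Ce^{-N}|\mathcal G_\infty(t)|\qquad(N\ge2,\ 0\le t\le\tau_0N).$$

> **Main result 2.** Let $\gamma=\pi p/q$ in lowest terms, and set
> $$c_\gamma=\frac{\sin^2\gamma}{3}\Big(\frac{q^2}{(q-1)^2}-1\Big).$$
> Then $f_N\to c_\gamma\tau^2$ in $L^1[0,\tau_0]$, and $(f_N)$ is relatively compact in $L^1_{\rm loc}[0,\infty)$. Every limit point $f$ has a transition at some time $\tau_*\in[\tau_0,\pi/c_\gamma]$. That is, $f=c_\gamma\tau^2$ a.e. on $[0,\tau_*]$, and in no neighbourhood of $\tau_*$ does $f$ agree a.e. with an analytic function.

For $\Delta=\pm\frac12$ we describe the transition exactly. On the half-strip $-\frac\pi6<\operatorname{Re}x<\frac\pi3$, $\operatorname{Im}x>0$, define

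$$S_\tau(x)=\ln\frac{\sin x}{\sin(x+\frac\pi3)}+\frac{i\sqrt3\,\tau}2\Big[3\cot\frac{3x}2-\cot x-\cot\Big(x+\frac\pi3\Big)\Big].\tag{1}$$

> **Main result 3.** Let $\Delta=\pm\frac12$. The equations $S_\tau'(x)=0$, $\operatorname{Re}S_\tau(x)=0$ have exactly one solution $(\tau_{\rm cr},x_{\rm cr})$ with $0<\tau\le\frac25$ and $x$ in the half-strip. For some $\delta_0>0$, the whole sequence $f_N$ converges in $L^1[0,\tau_{\rm cr}+\delta_0]$ to a $C^2$ function $f$ with the following properties.
>
> (i) $f(\tau)=\frac5{16}\tau^2$ for $\tau\le\tau_{\rm cr}$. On compact subsets of $[0,\tau_{\rm cr})$ the convergence is uniform, and $\mathcal G_N(N\tau)/\mathcal G_\infty(N\tau)=1+O(e^{-cN})$.
>
> (ii) $f$ is real analytic on $(\tau_{\rm cr},\tau_{\rm cr}+\delta_0]$. As $\delta=\tau-\tau_{\rm cr}\downarrow0$,
> $$f(\tau)-\frac5{16}\tau^2\sim-\frac{\beta^2\delta^2}{\ln(1/\delta)},\qquad f'''(\tau)\sim-\frac{2\beta^2}{\delta\ln^2\delta},\qquad \beta=\frac1{\tau_{\rm cr}}\ln\Big|\frac{\sin(x_{\rm cr}+\frac\pi3)}{\sin x_{\rm cr}}\Big| .$$

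Numerically, $\tau_{\rm cr}\approx0.391$, $x_{\rm cr}\approx-0.064+0.368i$ and $\beta\approx2.23$. These values are not used in the proofs.

### 2.1 Comparison with the free-fermion transition

The singularity in (ii) has the form found at $\Delta=0$ in [4], known in random matrix theory as the birth of a cut [10]. This form therefore survives an interaction of order one, while the critical time and the coefficients change. The constant $c_\gamma$ is the one expected from two independent walls decaying at the rate observed in [8].

For other roots of unity we prove that a transition exists, but we do not locate it or prove uniqueness of the limit beyond $\tau_0$. For irrational $\gamma/\pi$ we claim only Main result 1.

## 3. Techniques and sketch of the proofs

Section 4 writes a Trotter approximation of $\mathcal G_N$ as a sum over $k$ of $2k$-fold integrals in which $N$ is only an exponent. This is an interacting counterpart of the Geronimo–Case–Borodin–Okounkov formula [11]. It comes from reading the six-vertex lattice by columns, as in [7], in the eigenbasis of [12]. Section 5 bounds each term relative to the first one.

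Section 6 shows that, at $\gamma=\pi/q$, the Izergin determinant is an explicit product times an average over a determinantal point process. This yields the parabola. Khalfin's argument [16], that a semibounded Hamiltonian cannot sustain fast decay, then forces a transition.

In Section 7 the $k$-th term becomes a complex two-matrix model of size $k$. A global inequality excludes large $k/N$. For small $k/N$, a complex version of the change of variables of [17] reduces the model to two Gaussian unitary ensembles (GUE). The result is precise enough to rule out cancellations between different $k$.

Throughout, $C$ and $c$ are positive constants that may change from line to line, and $x_{jl}=x_j-x_l$.

# Detailed statements and proofs

## 4. Setup: Loschmidt amplitude and the six-vertex model

### 4.1 Trotter approximation

Call a down spin a particle, and set

$$b(u)=\frac{\sin u}{\sin(u+\gamma)},\qquad c(u)=\frac{\sin\gamma}{\sin(u+\gamma)},\qquad\varphi(u)=(\ln b)'(u)=\cot u-\cot(u+\gamma).$$

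The six-vertex matrix $R(u)$ fixes $|00\rangle$ and $|11\rangle$. It keeps $|01\rangle$ and $|10\rangle$ with weight $b$, and exchanges them with weight $c$.

Let $T(u)$ be the row transfer operator whose horizontal line is empty at both ends, and let $\tilde T(v)$ be its mirror image. We have $b(-\gamma-v)=1/b(v)$ and $c(-\gamma-v)=-c(v)/b(v)$. Hence $\tilde T(v)$ is also the row operator with vertices $b(v)R(-\gamma-v)$ whose line is occupied at both ends.

In the $N$-particle sector these operators are norm-convergent sums of weighted shifts when $|b|<1$. They satisfy the usual expansion $T(u)=\mathsf U(1-uH/\sin\gamma+O(u^2))$, where $\mathsf U$ is the lattice shift, and likewise for $\tilde T$ with $\mathsf U^{-1}$. For $t>0$ put

$$s=t\sin\gamma,\qquad \varepsilon=\frac{is}{2M}.$$

Then $\mathcal G^{(M)}_N=\langle\psi_N|\tilde T(\varepsilon)^MT(\varepsilon)^M|\psi_N\rangle$ tends to $\mathcal G_N(t)$ as $M\to\infty$.

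For two lists $u,v$ of equal length define

$$\mathcal Z(u|v)=\frac{\det[\varphi(u_j+v_l)]}{\det[1/\sin(u_j+v_l)]}.$$

The Izergin–Korepin formula [13] states that the domain wall partition function with vertices $R(-\gamma-u_j-v_l)$ equals $\pm\mathcal Z(u|v)/\prod b(u_j+v_l)$. The function $\mathcal Z$ is holomorphic as long as no $u_j+v_l+\gamma$ lies in $\pi\mathbb Z$. Comparing residues in the two determinants gives

$$\mathcal Z(u,z\,|\,v,-z)=\mathcal Z(u|v).\tag{2}$$

### 4.2 The exchange expansion

Call a positively oriented, piecewise smooth Jordan curve $\mathcal C$ *admissible* if it lies in $\{|\operatorname{Re}x|<\gamma/2,\ \operatorname{Im}x>0\}\cup\{0\}$ and coincides near $0$ with a circle tangent to the real axis at $0$. On such a curve $\operatorname{Im}x\asymp|x|^2$.

In the upper half-plane $1/\sin z=-2i\sum_{n\ge1}e^{(2n-1)iz}$, so Gram's inequality gives

$$\Big|\det\Big[\frac1{\sin(x_j+y_l)}\Big]\Big|\le\prod_j\big(\sinh(2\operatorname{Im}x_j)\sinh(2\operatorname{Im}y_j)\big)^{-1/2}.\tag{3}$$

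**Proposition 4.1.** Let $\mathcal C$ be admissible, $M$ large, $u=(\varepsilon,\dots,\varepsilon)$ and $\omega(x)=b(x)^N[b(x+\varepsilon)/b(x-\varepsilon)]^M$. With $X=(x_1,\dots,x_k)$ and $Y=(y_1,\dots,y_k)$,

$$\mathcal G_N^{(M)}=\sum_{k=0}^M\frac1{k!^2}\oint_{\mathcal C^{2k}}\prod_j\frac{\omega(x_j)\omega(y_j)\,dx_j\,dy_j}{(2\pi i\sin\gamma)^2}\prod_{j\ne l}b(x_{jl})b(y_{jl})\prod_{j,l}\frac{\sin(x_j+y_l+2\gamma)}{\sin(x_j+y_l)}\;\mathcal Z(u,-Y|u,-X)^2 .\tag{4}$$

*Proof.* Give the $2M$ rows generic parameters $u_j,v_j$ near $\varepsilon$, and use these as labels for the horizontal lines. The homogeneous case follows by continuity.

*Columns.* Fix an ordering of the lines from bottom to top. Let $A$ be the operator on $(\mathbb C^2)^{\otimes2M}$ given by one column with both ends empty, and $D$ the one with both ends occupied. Let $|S\rangle$ be the state in which the set $S$ of lines is occupied. The operator $A$ moves particles only upward and $D$ only downward. Both are therefore triangular, with

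$$\langle S|A|S\rangle=\langle S^c|D|S^c\rangle=\prod_{u_j\in S}b(u_j)\prod_{v_j\notin S}b(v_j).$$

If $S$ lies below $S^c$, then $|S\rangle$ is a right eigenvector of $D$ and $\langle S|$ is a left eigenvector of $A$. If $S$ lies above $S^c$, the roles of $A$ and $D$ are exchanged.

By the Yang–Baxter equation, exchanging two adjacent lines conjugates $A$ and $D$ by $R$, evaluated at the upper spectral parameter minus the lower one. These identifications between orderings are consistent. Exchanging two lines in the same state has no effect.

Let $|r\rangle$ be the state $|v\rangle$ in the ordering $(u,v)$, and let $\langle l|$ be $\langle v|$ in the ordering $(v,u)$. They belong to the eigenvalue $1$ of $A$, and all other eigenvalues have modulus less than $1$. So the amplitude equals

$$\lim_{n\to\infty}\langle v|A^nD^NA^n|v\rangle=\frac{\langle l|D^N|r\rangle}{\langle l|r\rangle}.$$

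*Overlaps.* Expand in the eigenvectors $|r_S\rangle,\langle l_S|$ of $D$ with $|S|=M$. Write $S=u'\cup Y$, where $X\subset u$, $Y\subset v$, $u'=u\setminus X$ and $v'=v\setminus Y$. The eigenvalue is $\prod_Xb\prod_Yb$.

When a block of occupied lines crosses a block of empty lines and all lines exit in their initial states, only one configuration contributes. With products running over all pairs, this gives

$$\langle l|r\rangle=\frac1{\prod b(u+v)},\qquad\langle l_S|r_S\rangle=\frac{\prod b(x-u')\prod b(y-v')\prod b(x+y+\gamma)}{\prod b(u'+v')} .$$

To compute $\langle l|r_S\rangle$, pass from the ordering $(Y,u',v',X)$ to $(Y,v',u',X)$. Only $u'$ and $v'$ cross, and they do so with domain wall boundary conditions. For $\langle l_S|r\rangle$, pass from $(X,u',v',Y)$ to $(X,v',u',Y)$. This is the same crossing with all spins reversed. Both overlaps thus equal $\pm\mathcal Z(u'|v')/\prod b(u'+v')$, with the same sign. Since $b(z)b(z+\gamma)=\sin z/\sin(z+2\gamma)$, the set $S$ contributes

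$$\prod b(x)^N\prod b(y)^N\;\frac{\prod b(x+v)\prod b(y+u)}{\prod b(x-u')\prod b(y-v')}\;\prod\frac{\sin(x+y+2\gamma)}{\sin(x+y)}\;\mathcal Z(u'|v')^2 .$$

*Residues.* In (4), use the weights $b(x)^N\prod_j b(x+v_j)/b(x-u_j)$ and $b(y)^N\prod_j b(y+u_j)/b(y-v_j)$, and the function $\mathcal Z(u,-Y|v,-X)$. Shift $\mathcal C$ slightly upward. The only enclosed poles are $x_j\in u$ and $y_j\in v$, and repeated poles are killed by $b(0)=0$. By (2), the residues are the contributions above. By (3), the integrand stays bounded as the shift is removed. ∎

We shall use the function $\Theta(x)=[\sin(x+\varepsilon)/\sin(x-\varepsilon)]^M$, for which $\omega(x)=b(x)^N\Theta(x)/\Theta(x+\gamma)$. It satisfies

$$|\Theta(x)|^{2/M}=1+\frac{\sinh(2\operatorname{Im}x)\sinh(s/M)}{|\sin(x-\varepsilon)|^2}.$$

Hence, for $x\in\mathcal C$, $|x|\le1$ and large $M$,

$$1\le|\Theta(x\pm\gamma)|\le|\Theta(x)|\le\exp\big(Cs\operatorname{Im}x/|x|^2\big).\tag{5}$$

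## 5. Factorization at early times

Here we prove Main result 1. All constants in this section are absolute.

### Step 1. A Hilbert space form of the determinant

For $\operatorname{Im}z>0$ we have $\varphi(z)=-2i\sum_{n\ge1}w(n)e^{2inz}$, where $w(n)=1-e^{2in\gamma}$. Weights of this kind also appear for the exclusion process in [14].

Take first distinct $u_j=ia_j$ with $a_j>0$. Let $P$ be the orthogonal projection of $\ell^2(\mathbb N)$ onto the span $V$ of the sequences $e^{-2na_j}$. Then

$$\mathcal Z(u|u)=e^{-2\sum a_j}\det{}_V(PwP).\tag{6}$$

The key identity is $\operatorname{Re}w=|w|^2/2$. It shows that $PwP$ is invertible on $V$, because a nonzero element of $V$ has only finitely many zeros. It also gives

$$\|wP(PwP)^{-1}Pw\|\le2.\tag{7}$$

Indeed, for $F=(PwP)^{-1}Pwg$ we have $\frac12\|wF\|^2=\operatorname{Re}\langle F,wF\rangle=\operatorname{Re}\langle F,wg\rangle\le\|wF\|\|g\|$.

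### Step 2. The Schur complement

Let $\Phi=[\varphi(u_j+u_l)]$ and $\Theta(x)=\prod_j\sin(x+u_j)/\sin(x-u_j)$. Taking Schur complements in both determinants gives

$$\frac{\mathcal Z(u,-Y|u,-X)}{\mathcal Z(u|u)}=\frac{\det[\Sigma(x_j,y_l)]}{\det[-\Theta(x_j)\Theta(y_l)/\sin(x_j+y_l)]},$$

$$\Sigma(x,y)=\varphi(-x-y)-\sum_{j,l}\varphi(u_j-y)(\Phi^{-1})_{jl}\,\varphi(u_l-x).$$

For $x,y$ in the lower half-plane, the last sum is $-2i$ times the generating function, in $e^{-2iy}$ and $e^{-2ix}$, of the matrix in (7). That matrix lies in $wV\otimes wV$.

For $g\in wV$, the series $\hat g(x)=\sum g_ne^{-2inx}$ continues meromorphically, with poles only at $u_j$ and $u_j+\gamma$ modulo $\pi$. The quotient $\hat g(x)/(\Theta(x)\Theta(x-\gamma))$ is bounded, holomorphic and $\pi$-periodic in the upper half-plane. Its mean square on the real axis is $\|g\|^2$. Therefore

$$|\hat g(x)|\le\|g\|\,\mathfrak n(x),\qquad\mathfrak n(x)=|\Theta(x)\Theta(x-\gamma)|\,(1-e^{-4\operatorname{Im}x})^{-1/2}\qquad(\operatorname{Im}x>0).$$

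The Fourier series of $\varphi$ gives $|\varphi(-x-y)|\le4\mathfrak n(x)\mathfrak n(y)$. Together with (7), this yields $|\Sigma(x,y)|\le8\mathfrak n(x)\mathfrak n(y)$ in the upper half-plane. The bound persists when all $u_j\to\varepsilon$.

### Step 3. Summation

Let $\mathcal Z_M=\mathcal Z(u|u)$ at $u=(\varepsilon,\dots,\varepsilon)$. By Cauchy's determinant formula, the integrand in (4) has modulus

$$|\mathcal Z_M|^2\,|\Psi|\,|\det\Sigma|^2\prod_{z\in X\cup Y}\frac{|b(z)|^N}{2\pi|\Theta(z)\Theta(z+\gamma)|},\qquad\Psi=\prod_{j,l}\frac{\sin(x_j+y_l)\sin(x_j+y_l+2\gamma)}{\sin(x_{jl}+\gamma)\sin(y_{jl}+\gamma)}.$$

Take for $\mathcal C$ the circle $|x-ir|=r$, with $r=r_0\sin\gamma$ and $r_0$ small. On it, $|\Psi|\le1$, $|b(x)|\le C|x|/\sin\gamma$ and $\operatorname{Im}x=|x|^2/2r$. By (5) and Hadamard's inequality, the $k$-th term of (4) has modulus at most

$$|\mathcal Z_M|^2\,\frac{k^k}{k!^2}\Big(C\,(Cr_0)^Ne^{Ct/r_0}\Big)^{2k}\qquad(N\ge2).$$

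Choose $r_0$ with $Cr_0\le e^{-2}$, and then $\tau_0=r_0/C$. For $t\le\tau_0N$ and large $M$ we obtain

$$|\mathcal G_N^{(M)}-\mathcal Z_M^2|\le Ce^{-N}|\mathcal Z_M|^2 .$$

Fix $t$. Applying this with one large $N$ shows that $\mathcal Z_M^2$ is bounded. Applying it with $N\to\infty$ shows that every limit point of $\mathcal Z_M^2$ equals $\lim_N\mathcal G_N(t)$. Hence

$$\mathcal G_\infty(t)=\lim_{M\to\infty}\mathcal Z_M^2,\tag{8}$$

and Main result 1 follows. ∎

## 6. Dynamical quantum phase transition at roots of unity

### 6.1 The Izergin determinant at $\gamma=\pi/q$

Set

$$\ell=\pi-\gamma,\qquad\alpha=\frac\pi\ell=\frac q{q-1},\qquad\varphi_0(z)=\frac\alpha{\sin\alpha z},\qquad h(z)=\ln\frac{\sin\alpha z}{\alpha\sin z}.$$

Let $\Phi=[\varphi(u_j+v_l)]$, $\Phi_0=[\varphi_0(u_j+v_l)]$ and $\mathcal E(u|v)=\det\Phi/\det\Phi_0$. Cauchy's formula gives

$$\mathcal Z(u|v)=\mathcal E(u|v)\,\exp\Big[\sum_{j<l}\big(h(u_{jl})+h(v_{jl})\big)-\sum_{j,l}h(u_j+v_l)\Big].\tag{9}$$

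Dividing by an explicit determinant is also the starting point of the Fredholm representations in [15]. The representation we need is a different one. For $0<\operatorname{Re}z<\ell$,

$$\varphi(z)=\int_{\mathbb R}e^{\lambda z}\frac{1-e^{\gamma\lambda}}{1-e^{\pi\lambda}}\,d\lambda=\int_{\mathbb R}\frac{e^{\lambda z}\,d\lambda}{\sum_{n=0}^{q-1}e^{n\gamma\lambda}}.\tag{10}$$

On $\{1,\dots,q-2\}\times\mathbb R$ consider the kernel

$$\mathsf K(n,\eta;n',\eta')=\frac1{2\pi}\varphi\Big(\frac{(n+n')\gamma}2+i(\eta-\eta')\Big).$$

By (10), its Fourier symbol is a positive semidefinite matrix of rank one, with trace $\sum_{n=1}^{q-2}e^{n\gamma\lambda}/\sum_{n=0}^{q-1}e^{n\gamma\lambda}<1$. A locally trace class kernel with $0\le\mathsf K\le1$ defines a determinantal point process [18]. For this process, $\mathbb E\prod a=\det(1+(a-1)\mathsf K)$ whenever $a-1$ is bounded and integrable. The product runs over the points of the process, and it is empty if $q=2$.

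**Proposition 6.1.** Let $B(z)=\prod_j\sin\alpha(z-u_j)/\sin\alpha(z+v_j)$. If all $|\operatorname{Re}u_j|,|\operatorname{Re}v_j|<\gamma/2$, then

$$\mathcal E(u|v)=\mathbb E\prod_{(n,\eta)}\frac{B(i\eta+n\gamma/2)}{B(i\eta-n\gamma/2)}.\tag{11}$$

*Proof.* Both sides are holomorphic. We may therefore assume that the parameters are distinct and have small positive real parts.

Let $\mathcal H$ be the Hardy space $H^2$ of the strip $0<\operatorname{Re}z<\ell$. Define maps $\mathcal H\to L^2(i\mathbb R)$ by

$$\mathsf SF=\sum_{n=0}^{q-1}F(\cdot+n\gamma),\qquad\mathsf S_0F=F+F(\cdot+\ell),\qquad\mathsf S_BF=\sum_{n=0}^{q-1}\frac{B(\cdot+n\gamma)}{B}F(\cdot+n\gamma).$$

The Fourier transform shows that $\mathsf S$ and $\mathsf S_0$ are isomorphisms. By (10) and the $\ell$-periodicity of $B$, we have $\mathsf S_B\mathsf S^{-1}=1+\mathcal K$, where $\mathcal K$ has the Schwartz kernel

$$\mathcal K(z,z')=\frac1{2\pi}\sum_{n=1}^{q-2}\Big(\frac{B(z+n\gamma)}{B(z)}-1\Big)\varphi(z+n\gamma-z'),\qquad z,z'\in i\mathbb R.$$

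In the Fredholm series, expand the sum over $n$ in each row, and move a variable carrying the label $n$ to the line $\operatorname{Re}z=-n\gamma/2$. If all variables are moved simultaneously, no pole is crossed. So $\det(1+\mathcal K)$ is the right side of (11).

We now compute this determinant differently. For $F\in\mathcal H$, the function $BF$ has poles in the strip only at the points $\ell-v_l$. Both $\varphi$ and $\varphi_0$ have residue $-1$ at $\ell$. Hence, for the same coefficients $c_l$,

$$\Pi F=BF-\sum_lc_l\varphi(\cdot+v_l)\qquad\text{and}\qquad\Pi_0F=BF-\sum_lc_l\varphi_0(\cdot+v_l)$$

belong to $\mathcal H$. Since $\sum_{n=0}^{q-1}\varphi(z+n\gamma)=0=\varphi_0(z)+\varphi_0(z+\ell)$, we get

$$\mathsf S\Pi=B\mathsf S_B,\qquad\mathsf S_0\Pi_0=B\mathsf S_0 .$$

In particular $\Pi_0$ is invertible. If $G=\Pi_0F$, evaluation at the zeros $u_j$ of $B$ gives $c=-\Phi_0^{-1}(G(u_j))_j$. Thus $\Pi\Pi_0^{-1}$ is a finite rank perturbation of the identity, with determinant $\det(1+\Phi_0^{-1}(\Phi-\Phi_0))=\mathcal E$.

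Let $m=\mathsf S\mathsf S_0^{-1}$, a Fourier multiplier. Then

$$1+\mathcal K=\big(B^{-1}\mathsf S\,\Pi\Pi_0^{-1}\,\mathsf S^{-1}B\big)\big(B^{-1}mBm^{-1}\big).$$

The operator $\ln m$ is convolution with a Schwartz function. The function $\ln B$ is smooth on $i\mathbb R$ and approaches its limits exponentially. So $[\ln B,\ln m]$ has a Schwartz kernel that vanishes on the diagonal, and its trace is zero. The Helton–Howe–Pincus formula [19] states that $\det(e^Xe^Ye^{-X}e^{-Y})=e^{\operatorname{Tr}[X,Y]}$ for bounded $X,Y$ with trace class commutator. The second factor therefore has determinant $1$. ∎

Take $u_j=v_j=\varepsilon$ and let $M\to\infty$. Then $B(z)\to\exp(-is\alpha\cot\alpha z)$. By (9), (11) and dominated convergence,

$$\lim_{M\to\infty}\mathcal Z_M=e^{-(\alpha^2-1)s^2/6}\;\mathbb E\,e^{-isW},\qquad W=\sum_{(n,\eta)}\frac{2\alpha\sin(n\alpha\gamma)}{\cosh2\alpha\eta-\cos(n\alpha\gamma)}\ge0.\tag{12}$$

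### 6.2 Other numerators

**Lemma 6.2.** At a fixed value of $s$ and for large $M$, the values of $\ln|\mathcal Z_M|$ at $\gamma=\pi p/q$ and at $\gamma=\pi/q$ differ by at most $C_q(1+s)$.

*Proof.* We use (6), with weights $w_p$ and $w_1$. Identify $\ell^2(\mathbb N)$ with $H^2$ of the unit circle. In the homogeneous case, $V$ has the orthonormal basis

$$e_j(z)=\sqrt{1-a^2}\,\frac{(z-a)^j}{(1-az)^{j+1}},\qquad a=e^{-s/M},\quad0\le j<M.$$

On the arc $J=\{|\arg z|\ge\pi/q\}$ we have $|e_j|^2\le Cs/M$ and $|e_j'|\le C(1+s)|e_j|$. Let $\Lambda=((1+s)^2-\partial^2)^{1/2}$ on $J$, with Neumann conditions. In Schatten norms,

$$\|1_JP\|_1\le\|\Lambda^{-1}\|_2\,\|\Lambda1_JP\|_2\le C(1+s).$$

A rotation $\mathsf R$ by a nontrivial $q$-th root of unity maps the complement of $J$ into $J$. Hence $\|P\mathsf RP\|_1\le C(1+s)$.

Every $q$-periodic multiplier is a combination of such rotations and the identity. So $Z=P(w_p-w_1)P$ has trace norm at most $C(1+s)$. The same holds for $E-(1-1/q)P$, where $E=P1_{\{q\nmid n\}}P$ is positive definite on $V$. In particular, $E$ has at most $C(1+s)$ eigenvalues below $1/4$.

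Both weights vanish on $q\mathbb N$, so $\|E^{-1/2}ZE^{-1/2}\|\le2$. Splitting off the low eigenspace of $E$ gives $\|E^{-1/2}ZE^{-1/2}\|_1\le C(1+s)$.

Finally, $T_\theta=Pw_1P+\theta Z$ satisfies $\operatorname{Re}T_\theta\ge cE$ for $0\le\theta\le1$. Therefore

$$|\partial_\theta\ln\det T_\theta|=|\operatorname{Tr}T_\theta^{-1}Z|\le c^{-1}\|E^{-1/2}ZE^{-1/2}\|_1\le C(1+s).\qquad∎$$

### 6.3 Proof of Main result 2

*Early times.* Since $W\ge0$, the function $\sigma\mapsto\mathbb Ee^{-\sigma W}$ is bounded, holomorphic and not identically zero in the right half-plane. Hence

$$\int_{\mathbb R}\frac{\big|\ln|\mathbb Ee^{-isW}|\big|}{1+s^2}\,ds<\infty .$$

Combining this with Main result 1, (8), (12) and Lemma 6.2 gives $\int_0^{\tau_0}|f_N-c_\gamma\tau^2|\,d\tau=O(1/N)$.

*Compactness.* The entire function $\mathcal G_N(N\tau)$ equals $1$ at $\tau=0$ and is bounded by $e^{4N^2|\tau|}$. By the Poisson–Jensen formula, on any disc $f_N$ is a uniformly bounded harmonic function plus the logarithmic potential of a measure of bounded mass and support. The map $z\mapsto\ln|\cdot-z|$ is continuous into $L^1$ of any bounded real interval. Relative compactness follows.

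*Breakdown of the parabola.* The operator $H'=H-2\Delta+2N$ is nonnegative and has mean $2N$ in the state $\psi_N$. So $\langle\psi_N|e^{-zH'}|\psi_N\rangle$ is bounded by $1$ for $\operatorname{Re}z\ge0$. By Jensen's inequality it is at least $e^{-2Nz}$ for $z>0$. The Poisson inequality gives

$$-2Nz\le\frac1\pi\int_{\mathbb R}\frac{z\ln|\mathcal G_N(t)|}{z^2+t^2}\,dt .$$

Dividing by $z$ and letting $z\downarrow0$, we get $\int_0^\infty f_N(\tau)\tau^{-2}d\tau\le\pi$. By Fatou's lemma, the same holds for every limit point $f\ge0$.

Let $[0,\tau_*]$ be the largest interval on which $f=c_\gamma\tau^2$ a.e. Then $\tau_0\le\tau_*\le\pi/c_\gamma$. Analyticity near $\tau_*$ would contradict maximality. ∎

## 7. The critical point at $\Delta=\pm\frac12$

From now on $\gamma=\pi/3$, $\alpha=3/2$ and $s=\frac{\sqrt3}2N\tau$.

### Statement of the expansion

Inserting (9) and (11) into (4) and letting $M\to\infty$ gives

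$$\mathcal G_N(N\tau)=e^{-\frac5{16}N^2\tau^2}\sum_{k\ge0}R_k,\qquad R_k=\frac1{k!^2}\oint_{\mathcal C^{2k}}\prod_j\frac{e^{NS_\tau(x_j)+NS_\tau(y_j)}dx_j\,dy_j}{(2\pi i\sin\gamma)^2}\;\Xi\;\mathcal E(X,Y)^2.\tag{13}$$

We justify the limit after Lemma 7.2. The action $S_\tau$ is (1), and the pair interaction is

$$\Xi=\prod_{j\ne l}\mathsf p(x_{jl})\mathsf p(y_{jl})\prod_{j,l}\mathsf m(x_j+y_l),\qquad\mathsf p(z)=\frac{\sin\alpha z}{\alpha\sin(z+\gamma)},\qquad\mathsf m(z)=\frac{\alpha^2\sin z\sin(z+2\gamma)}{\sin^2\alpha z}.$$

The point process now lives on a single line, and $\mathcal E(X,Y)=\mathbb E\prod_\eta a(\eta)$ with

$$\ln a(\eta)=-\frac{3is}{\cosh3\eta}+\sum_j\big[\psi(x_j,\eta)+\psi(y_j,-\eta)\big],\qquad\psi(x,\eta)=\int_0^x\frac{3\,dz}{\cos3(z-i\eta)}.$$

Carrying out the integral gives

$$\operatorname{Re}\psi(x,\eta)=\operatorname{artanh}\frac{\sin(3\operatorname{Re}x)}{\cosh3(\eta-\operatorname{Im}x)}.\tag{14}$$

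### 7.1 Global bounds

**Lemma 7.1.**

(a) If $|a|,|a'|\le1$ and $a-1$, $a'-1$ are integrable, then $\mathbb E\prod a\ne0$ and $|\ln\mathbb E\prod a-\ln\mathbb E\prod a'|\le\|a-a'\|_{L^1}$.

(b) Suppose that at most $2n$ of the points $x_j,y_j$ have positive real part, and that these real parts are at most $\xi_0<\pi/6$. Then $|\mathcal E(X,Y)|\le(4/3)^n(\cos3\xi_0)^{-n^2}$.

*Proof.* (a) The symbol of $\mathsf K$ is $(1+2\cosh\gamma\lambda)^{-1}\le\frac13$, and its diagonal value is $1/(\sqrt3\pi)$. So $1+\mathsf K^{1/2}(a-1)\mathsf K^{1/2}$ has an inverse of norm at most $3$. Differentiating its log-determinant along the segment from $a$ to $a'$ gives the claim, since $3/(\sqrt3\pi)<1$.

(b) Let $\phi_0(\eta)=\operatorname{Re}\psi(\xi_0,\eta)\ge0$. By (14), $\ln|a|$ is at most a sum of $2n$ translates of $\phi_0$. Hölder's inequality and translation invariance give $|\mathcal E(X,Y)|\le\mathbb E\prod e^{2n\phi_0}$. By (11), the right side is $\mathcal E(u|v)$ for lists of length $n$ with all entries equal to $-\xi_0$.

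Put $z_{jl}=2\xi_0+i(\eta_j-\eta_l)$. This value of $\mathcal E$ is the limit of $\det[-\varphi(-z_{jl})]/\det[\varphi_0(z_{jl})]$ as all $\eta_j\to0$. With $\varrho=e^{\gamma\lambda}$,

$$-\varphi(-z)=\int e^{\lambda z}\frac{1+\varrho}{1+\varrho+\varrho^2}\,d\lambda,\qquad\frac3{\sin3z}=\int\frac{e^{\lambda z}\,d\lambda}{1+\varrho}.$$

The first density is at most $\frac43$ times the second. So $0\le[-\varphi(-z_{jl})]\le\frac43[3/\sin3z_{jl}]$ as Hermitian matrices. By Cauchy's formula, the limit is at most $(4/3)^n(2\sin3\xi_0/\sin6\xi_0)^{n^2}$. ∎

Let $\mathbb B$ be the closed disc with diameter $[0,id]$, where $d=0.47$. The next lemma excludes an earlier transition driven by large $k$.

**Lemma 7.2.** On an admissible contour $\mathcal C\subset\mathbb B$,

$$|\Xi\,\mathcal E^2|\le C^kk^k\,(0.92)^{k^2}\prod_j|x_jy_j|^{-1}.$$

*Proof.* The identity $\sin3z=4\sin z\sin(z+\gamma)\sin(z+2\gamma)$ and Cauchy's formula give

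$$|\Xi|=\Big(\frac34\Big)^k\big|\det[\varphi_0(x_j+y_l)]\big|\prod_{j<l}\Big|\frac{\sin x_{jl}\,\sin y_{jl}}{\cos\alpha x_{jl}\,\cos\alpha y_{jl}}\Big|\prod_{j,l}\Big|\frac{\cos\alpha(x_j+y_l)}{\sin(x_j+y_l+\gamma)}\Big|.$$

By (3), the determinant is at most $C^k\prod|x_jy_j|^{-1}$. By Hadamard's inequality, $\prod_{j<l}|x_{jl}|\le k^{k/2}(d/2)^{k(k-1)/2}$.

The logarithm of $\sin z/(z\cos\alpha z)$ has nonnegative Taylor coefficients. The modulus of this function on $|z|\le d$ is therefore largest at $z=d$.

For $z=\xi+i\eta$ with $|\xi|\le d$ and $0\le\eta\le2d$,

$$\Big|\frac{\cos\alpha z}{\sin(z+\gamma)}\Big|^2=\frac{\sin^2\alpha(\xi+\gamma)+\sinh^2\alpha\eta}{\sin^2(\xi+\gamma)+\sinh^2\eta}\le\max\Big(\alpha^2,\frac{\sinh^23d}{\sinh^22d}\Big)=\frac{\sinh^23d}{\sinh^22d}.$$

Finally, apply Lemma 7.1(b) with $n=k$ and $\xi_0=d/2$. The factors raised to the power $k^2$ multiply to

$$\frac{\sin d\;\sinh3d}{2\cos^3(3d/2)\,\sinh2d}=0.910\ldots<0.92.\qquad∎$$

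The same bound holds at finite $M$, since lines with purely imaginary parameters do not change $|a|$. By (5), for fixed $N$ and $t$ the one-variable weights are $O(|x|)$ on $\mathcal C$, uniformly in $M$. Dominated convergence now proves (13) for every admissible $\mathcal C\subset\mathbb B$.

Since $|e^{S_\tau(x)}|\le C|x|$ on $\mathcal C$, we also get, for $\tau\le1$,

$$|R_k|\le(0.92)^{k^2}\Big(C\exp\big(N\max_{\mathcal C}\operatorname{Re}S_\tau\big)\Big)^{2k}.\tag{15}$$

### 7.2 Criticality

**Lemma 7.3.** The pair $(\tau_{\rm cr},x_{\rm cr})$ of Main result 3 exists and is unique. The saddle $x_{\rm cr}$ is nondegenerate, lies in the interior of $\mathbb B$, and has $\operatorname{Re}x_{\rm cr}<0$. There is an admissible contour $\mathcal C\subset\mathbb B$ that follows the steepest descent path near $x_{\rm cr}$ and has $\operatorname{Re}S_{\tau_{\rm cr}}<0$ at all its other points.

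*Proof.* The map $x\mapsto b(x)=re^{i\phi}$ sends the half-strip conformally onto the upper half-disc. Put $g(x)=\cot x-\frac32\cot\frac{3x}2$. Since $\varphi\sin\gamma=b+b^{-1}-1$,

$$U_\tau:=\operatorname{Re}S_\tau=\ln r+\tau\big[(r^{-1}-r)\sin\phi+\sqrt3\operatorname{Im}g\big].$$

*Step 1. Radial monotonicity.* The function $\operatorname{Im}g'$ vanishes on both axes and is positive on the half-line $\operatorname{Re}x=\pi/3$. It is therefore positive for $0<\operatorname{Re}x\le\pi/3$, and by symmetry negative for $\operatorname{Re}x=-\pi/6$. On the two edges of the half-strip, $\varphi$ is real and has these same signs. The function $g'/\varphi$ is bounded, and it is real on the real segment. So the minimum principle gives

$$r\partial_r\operatorname{Im}g=\operatorname{Im}(g'/\varphi)>0.$$

In particular $\operatorname{Im}g>0$. Hence $U_\tau$ increases strictly with $\tau$, is positive on the open semicircle, and is negative on $(-1,1)\setminus\{0\}$.

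Let $\mathcal D=\{\sin\phi>2r\}$. For $\tau\le\frac25$, on the ray going outward from a point outside $\mathcal D$ we have $\tau(r+r^{-1})\sin\phi<1$. So $U_\tau$ increases strictly along that ray.

In the variable $x=\xi+i\eta$, we have $\mathcal D=\{-\operatorname{Im}\cot x>\coth\eta_0\}$, where $\tanh\eta_0=\sqrt3/4$ and $\eta_0=0.463\ldots$. On $\mathcal D$,

$$0.98\,\xi^2\le\sin^2\xi\le\frac{\sinh\eta\,\sinh(\eta_0-\eta)}{\cosh\eta_0}\le\frac{\tanh\eta_0}{\eta_0}\,\eta(\eta_0-\eta)\le0.94\,\eta(\eta_0-\eta).$$

Thus $\overline{\mathcal D}\setminus\{0\}$ lies in the interior of $\mathbb B$.

*Step 2. Two components.* Let $0<\tau\le\frac25$. On each small half-circle about $0$, the set $\{U_\tau>0\}$ is a single arc containing $\phi=\pi/2$. So exactly one component $\Omega_{\rm in}$ of this set has $0$ in its closure. Let $\Omega_{\rm out}$ be the component along the semicircle. By Step 1, it contains every point outside $\mathcal D$ where $U_\tau>0$. By the maximum principle there are no other components.

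For small $\tau$ the two components are distinct, since $U_\tau<0$ on $r=\frac12$. We show that they coincide at $\tau=\frac25$. Put $T=\tanh\eta$ and $\vartheta=\tanh(\eta/2)$. Then

$$\operatorname{Im}g(i\eta)=T\,\frac{5+4\vartheta^2-\vartheta^4}{12+4\vartheta^2}\ge\frac5{12}T,$$

and so

$$U_{2/5}(i\eta)\ge\frac12\ln\frac{4T^2}{3+T^2}+\frac{\sqrt3}5\Big(\frac1T-\frac{4T}{3+T^2}+\frac56T\Big).$$

For $T\le\sqrt3/4$, the second derivative of the right side in $\ln T$ is at least $\frac{\sqrt3}5(\frac1T-\frac T2)-\frac23T^2\ge0.6$. At $T=0.38$, its value exceeds $0.006$ and its first derivative has modulus below $0.001$. So $U_{2/5}>0$ along the imaginary axis up to $\partial\mathcal D$, as required.

The condition $\Omega_{\rm in}=\Omega_{\rm out}$ is open and monotone in $\tau$. It therefore holds exactly on an interval $(\tau_{\rm cr},\frac25]$, with $\tau_{\rm cr}>0$.

*Step 3. The saddle.* At a critical point with $U_\tau=0$, at least two sectors with $U_\tau>0$ meet. No two of them belong to the same component. Otherwise a Jordan curve on which $U_\tau\ge0$ would enclose a negative sector. Such a point is therefore nondegenerate, and is a common boundary point of two distinct components. The same argument shows that there is at most one.

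Conversely, a common boundary point of distinct components is such a critical point. For $\tau<\tau_{\rm cr}$ there is none, because the components would merge at every larger $\tau$. At $\tau_{\rm cr}$ there is one. Otherwise $U_\tau$ would be negative on a compact set separating the components, and this would persist for larger $\tau$. This proves existence and uniqueness.

At $\tau_{\rm cr}$ we have $\Omega_{\rm in}\subset\mathcal D$. Its boundary is a single Jordan curve, since a closed zero-level curve avoiding $0$ is impossible. It is smooth away from $0$ and $x_{\rm cr}$, and $U_\tau<0$ just outside its two arcs. Take $\mathcal C$ along the steepest descent path near $x_{\rm cr}$, along $\partial\mathbb B$ near $0$, where $U_\tau=\ln|x|+O(1)$, and just outside these arcs in between.

*Step 4. The sign of $\operatorname{Re}x_{\rm cr}$.* Up to a function even in $\xi$,

$$U_\tau=-\frac12\ln E-\frac{\sqrt3\,\tau}2\,\frac{\sinh2\eta}E,\qquad E=\cosh2\eta-\cos(2\xi+2\gamma).$$

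In $\mathbb B$ we have $E>\sinh2\eta$ and $\partial_\xi E>0$. Since $\sqrt3\tau<1$, this expression has a strictly negative $\xi$-derivative. Hence $\operatorname{Re}x_{\rm cr}\ne0$, and $U_\tau(-\bar x)>U_\tau(x)$ for $x\in\mathbb B$ with $\xi>0$.

Suppose that $\operatorname{Re}x_{\rm cr}>0$. Take a path from $0$ through $\Omega_{\rm in}$, $x_{\rm cr}$ and $\Omega_{\rm out}$ to $\partial\mathbb B$, and reflect its parts with $\xi>0$. The new path joins the two components inside $\{U_{\tau_{\rm cr}}>0\}$, a contradiction. ∎

### 7.3 Solution in the first phase

For $\tau<\tau_{\rm cr}$, the function $U_\tau=(1-\tau/\tau_{\rm cr})\ln|b|+(\tau/\tau_{\rm cr})U_{\tau_{\rm cr}}$ has a negative maximum on $\mathcal C$. By (15), $\sum_{k\ge1}|R_k|=O(e^{-cN})$, locally uniformly in $\tau$.

For $k=0$ we have $|a|=1$ and $\|a-1\|_{L^1}\le C\ln N$. Lemma 7.1(a) then gives $N^{-C}\le|R_0|\le1$. By (8), the term $k=0$ of (13) is $\mathcal G_\infty$. This proves part (i) of Main result 3.

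### 7.4 The terms with small $k/N$

For $\tau$ near $\tau_{\rm cr}$, let $x_*=x_*(\tau)$ be the continued saddle and $S_*=S_\tau(x_*)$. Deform $\mathcal C$ slightly so that it follows the steepest descent path through $x_*$. Uniformly in $\tau$, we then have on $\mathcal C$

$$\operatorname{Re}(S_\tau-S_*)\le-c|x-x_*|^2,\qquad|e^{S_\tau-S_*}|\le C|x|.\tag{16}$$

Let $\mathcal E_k$ be the value of $\mathcal E(X,Y)$ when all $2k$ points equal $x_*$. Since $\operatorname{Re}x_*<0$, (14) gives $|a|\le1$. By Lemma 7.1(a),

$$N^{-C}\le|\mathcal E_k|\le1,\qquad|\ln(\mathcal E_{k+1}/\mathcal E_k)|\le C\qquad(k\le N).\tag{17}$$

**Proposition 7.4.** There are $\epsilon_0>0$ and a function $\Upsilon(\epsilon,\tau)$, holomorphic near $(0,\tau_{\rm cr})$, such that for $\tau$ near $\tau_{\rm cr}$ and $1\le k\le\epsilon_0N$,

$$R_k=\hat R_k\big[\mathcal E_k^2(1+\theta)+\theta'e^{-k}\big],\qquad|\theta|\le\tfrac12,\quad|\theta'|\le1,$$

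where

$$\hat R_k=(-2\pi)^{-k}N^{-k^2}\Big(\prod_{j<k}j!\Big)^2e^{2kNS_*+k^2\Upsilon(k/N,\tau)} .$$

*Proof.* We first fix a large number $\rho$, and then take $\epsilon_0$ small depending on $\rho$. Constants without a subscript do not depend on $\rho$. Put $\lambda=\sqrt{k/N}$.

*Step 1. Local coordinates.* Choose a holomorphic chart $x=\chi(w)$ with $\chi(0)=x_*$ and $S_\tau(\chi(w))=S_*-w^2/2$. Near the origin, define symmetric holomorphic functions by

$$e^{2W_1(w,w')}=\frac{\mathsf p(\chi(w)-\chi(w'))\,\mathsf p(\chi(w')-\chi(w))}{-(w-w')^2},\qquad e^{W_2(w,w')}=\mathsf m(\chi(w)+\chi(w')).$$

We take the branch with $e^{W_1(w,w)}=\chi'(w)/\sin\gamma$, so that the diagonal terms supply the Jacobians.

Substitute $x_j=\chi(\lambda T(\zeta_j))$ and $y_j=\chi(\lambda T(\zeta_j'))$, where $T$ is a map close to the identity. The integrand of $R_k$, without $\mathcal E^2$, becomes

$$\frac{\mathcal N}{(2\pi i)^{2k}k!^2}\,e^{J}\,d\mathsf G_k(\zeta)\,d\mathsf G_k(\zeta'),\qquad\mathcal N=\lambda^{2k^2}e^{2kNS_*+k^2(2W_1+W_2)(0,0)}.$$

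Here $d\mathsf G_n=\prod_{j<l}\zeta_{jl}^2\prod_je^{-k\zeta_j^2/2}d\zeta_j$ in $n$ variables, and

$$J=\sum_{j,l}\big[A_1(\zeta_j,\zeta_l)+A_1(\zeta'_j,\zeta'_l)+A_2(\zeta_j,\zeta'_l)\big]-k\sum_j\big[A_0(\zeta_j)+A_0(\zeta'_j)\big],$$

with

$$A_0=\tfrac12\big(T(\zeta)^2-\zeta^2\big),\qquad A_2=W_2(\lambda T(\zeta),\lambda T(\zeta'))-W_2(0,0),$$

$$A_1=\ln\frac{T(\zeta)-T(\zeta')}{\zeta-\zeta'}+W_1(\lambda T(\zeta),\lambda T(\zeta'))-W_1(0,0).$$

The total mass $Z_n$ of $\mathsf G_n$ is given by $Z_n/n!=\prod_{j<n}\sqrt{2\pi}\,j!\,k^{-j-1/2}$. For $n\le k$, each factor is at least $C^{-k}$.

*Step 2. Choice of $T$.* Let $\mu$ be the semicircle law on $[-2,2]$. We require

$$\int(2A_1+A_2)(\zeta,\zeta')\,d\mu(\zeta')-A_0(\zeta)=\kappa,\qquad\text{a constant.}\tag{18}$$

Write $T=\mathrm{id}+\Gamma$, with $\Gamma$ in the Banach algebra of power series with norm $\sum|\Gamma_n|(4\rho)^n$. The left side of (18) is holomorphic in $(\lambda,\tau,\Gamma)$ and vanishes at $\lambda=0$, $\Gamma=0$. Its derivative there is

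$$\Gamma\longmapsto2\int\frac{\Gamma(\zeta)-\Gamma(\zeta')}{\zeta-\zeta'}\,d\mu(\zeta')-\zeta\,\Gamma(\zeta).$$

Modulo constants, the second term is $4\rho$ times a surjective isometry. The first has norm at most $2/(4\rho-2)$. The implicit function theorem thus gives a holomorphic solution $\Gamma=O_\rho(\lambda)$.

By uniqueness, $T_{-\lambda}(\zeta)=-T_\lambda(-\zeta)$. Hence $\Upsilon_1=\iint(2A_1+A_2)\,d\mu\,d\mu-2\int A_0\,d\mu$ is holomorphic in $\lambda^2$. Set $\Upsilon=\Upsilon_1+(2W_1+W_2)(0,0)$. Then

$$\hat R_k=(2\pi i)^{-2k}\,\mathcal N\,e^{k^2\Upsilon_1}(Z_k/k!)^2 .$$

Replace the segment $w\in\lambda[-2\rho,2\rho]$ of the contour by the arc $\lambda T([-\rho,\rho])$ and two straight connecting segments. This preserves (16). Call a point *inner* if it lies on this arc, and *outer* otherwise.

Suppose that $m_1$ of the $x_j$ and $m_2$ of the $y_j$ are outer, and let $m=m_1+m_2$. Put $\nu=\sum_{\rm inner}\delta_{\zeta_j}-k\mu$, and define $\nu'$ likewise. By (18), the part of $J$ involving only inner points equals

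$$k^2\Upsilon_1-km\kappa+Q,\qquad Q=\iint A_1\,d\nu\,d\nu+\iint A_1\,d\nu'd\nu'+\iint A_2\,d\nu\,d\nu'.$$

The kernels $A_1,A_2$ are $O_\rho(\lambda)$ on $|\zeta|,|\zeta'|\le3\rho$. Let $p_n(\zeta)=(\zeta/\rho)^n/(n+1)$ on $[-\rho,\rho]$, extended by constants outside. Taylor expansion and the Cauchy–Schwarz inequality give

$$|Q|\le C_\rho\lambda\big(\|\nu\|^2+\|\nu'\|^2\big),\qquad\|\nu\|^2=\sum_{n\ge0}2^{-n-1}|\nu(p_n)|^2.\tag{19}$$

*Step 3. All points inner.* We use two facts about the GUE. First, a linear statistic of a $1$-Lipschitz function is sub-Gaussian about its mean, uniformly in $k$ [20, §2.3]. Second, the mean empirical distribution function is within $C/k$ of that of $\mu$ [21].

The normalized measure $\mathsf G_{k-m_1}$ is the eigenvalue law of a principal minor of the $k\times k$ GUE. By interlacing, passing to this minor changes each $\nu(p_n)$ by at most $3m_1$. With convexity, these facts give

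$$\frac1{Z_{k-m_1}}\int e^{c\|\nu\|^2}d\mathsf G_{k-m_1}\le Ce^{Cm_1^2}.\tag{20}$$

Let $m=0$, and let $a_*$ be the function $a$ that defines $\mathcal E_k$. All points are within $C\rho\lambda$ of $x_*$. By (14), both $\ln|a|$ and $\ln|a_*|$ are at most $-ck/\cosh3\eta$. Therefore

$$\|a-a_*\|_{L^1}\le C\rho\lambda\int\frac k{\cosh3\eta}\,e^{-ck/\cosh3\eta}\,d\eta\le C\rho\lambda .$$

By Lemma 7.1(a), $\mathcal E(X,Y)=\mathcal E_k(1+O(\rho\lambda))$. By (19) and (20), the GUE average of $|e^Q-1|$ over inner configurations is $O_\rho(\lambda)$. The GUE probability of a point outside $[-\rho,\rho]$ is small for large $\rho$, uniformly in $k$. So the configurations with $m=0$ contribute $\hat R_k\mathcal E_k^2(1+\theta)$ with $|\theta|\le\frac12$.

*Step 4. Outer points.* Put $D(x)=|x-x_*|/\lambda$. Inner points have $D\le C\rho$ and outer points have $D\ge c\rho$. Divide the integrand by $\mathcal N$, and assign each pair factor involving an outer point to such a point.

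For a pair of the same type, $|\mathsf p(x-x')|/\lambda\le C\max(D(x),D(x'))$. So an outer point receives at most $(CD)^{2k}$ from these pairs. For a mixed pair, $|\mathsf m(x+y)|\le C/|xy|$, because $\operatorname{Im}x\asymp|x|^2$. So it receives at most $(C/|x|)^k$ from those.

By (16), half of the weight $e^{N(S_\tau-S_*)}$ absorbs $|x|^{-k}$ at a cost $C^k$. The other half is at most $e^{-ckD^2}$. Each outer variable therefore integrates to at most

$$\int_{D\ge c\rho}(CD)^{2k}e^{-ckD^2}\,\frac{|dx|}\lambda\le e^{-c\rho^2k}.$$

Only outer points can have positive real part, so Lemma 7.1(b) gives $|\mathcal E|\le C^{m^2}$. By (19) and (20), the inner variables integrate to at most $|e^{k^2\Upsilon_1}|C^{km}Z_{k-m_1}Z_{k-m_2}$, where we used $m\le2k$. Including the binomial factors, the configurations with $m\ge1$ contribute at most

$$|\hat R_k|\sum_{m_1+m_2\ge1}\frac{(Ce^{-c\rho^2})^{k(m_1+m_2)}}{m_1!\,m_2!}\le|\hat R_k|\,e^{-k}$$

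for large $\rho$. ∎

### 7.5 Solution in the second phase

By Stirling's formula, $\ln|\hat R_k|=N^2F(k/N,\tau)+O(N)$, where

$$F(\epsilon,\tau)=2\epsilon\operatorname{Re}S_*(\tau)+\epsilon^2\big(\ln\epsilon-\tfrac32+\operatorname{Re}\Upsilon(\epsilon,\tau)\big).$$

At $\tau_{\rm cr}$ we have $\operatorname{Re}S_*=0$ and $\partial_\tau\operatorname{Re}S_*=-\ln|b(x_{\rm cr})|/\tau_{\rm cr}=\beta>0$.

Take $\epsilon_0$ small and then $\delta_0$ small. For $0<\tau-\tau_{\rm cr}\le\delta_0$, the function $F$ is strictly concave in $\epsilon\in(0,\epsilon_0]$. It has an interior maximum $F_*(\tau)>0$, attained at a point $\epsilon_*(\tau)$ that is analytic in $\tau$. We claim that

$$f(\tau)=\tfrac5{16}\tau^2-F_*(\tau).\tag{21}$$

*Absence of cancellations.* Fix a compact interval $I\subset(\tau_{\rm cr},\tau_{\rm cr}+\delta_0]$, and choose $0<\epsilon_1<\min_I\epsilon_*$. By (15), the terms with $k>\epsilon_0N$ sum to $O(1)$, since $\delta_0$ is small compared with $\epsilon_0$. By Proposition 7.4, the terms with $k<\epsilon_1N$ sum to $O(e^{N^2(F_*-c)})$.

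In the remaining range put $d_k(\tau)=\ln|\hat R_{k+1}/\hat R_k|$. By Proposition 7.4 and (17), for large $N$,

$$\big|\ln|R_{k+1}/R_k|-d_k\big|\le C_1,$$

with $C_1$ independent of $\epsilon_0$. The formula for $\hat R_k$ gives

$$\beta N\le\partial_\tau d_k\le3\beta N,\qquad d_k-d_{k+1}=2\ln\frac N{k+1}+O(1)\ge\ln\frac1{\epsilon_0}.$$

Call $\tau$ *good* if $|d_k(\tau)|>C_1+\ln4$ for all these $k$. The other values of $\tau$ form intervals of length at most $C/N$, separated by gaps of length at least $c\ln(1/\epsilon_0)/N$. For small $\epsilon_0$, good points therefore fill at least half of any fixed subinterval of $I$ once $N$ is large.

At a good point, the $|R_k|$ decrease by a factor of at least $4$ at each step away from their maximum. The modulus of their sum is then between $\frac13$ and $\frac53$ of the largest one. Hence

$$f_N(\tau)=\tfrac5{16}\tau^2-F_*(\tau)+O(1/N)\qquad\text{at good points.}$$

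It follows that any $L^1$ limit point of $(f_N)$ satisfies (21) on at least half of every subinterval. By the Lebesgue density theorem, it does so almost everywhere. Together with Section 7.3 and the compactness proved in Section 6.3, this gives convergence of the whole sequence in $L^1[0,\tau_{\rm cr}+\delta_0]$.

*The singularity.* Let $\Lambda=\ln(1/\delta)$. The equation $F_\epsilon=0$ reads $\operatorname{Re}S_*=\epsilon\ln(1/\epsilon)+O(\epsilon)$. Therefore

$$\epsilon_*\sim\frac{\beta\delta}\Lambda,\qquad\epsilon_*'=-\frac{F_{\epsilon\tau}}{F_{\epsilon\epsilon}}\sim\frac\beta\Lambda .$$

Differentiating the maximum gives

$$F_*'=F_\tau\sim\frac{2\beta^2\delta}\Lambda,\qquad F_*''=F_{\tau\tau}+F_{\epsilon\tau}\epsilon_*'\sim\frac{2\beta^2}\Lambda,\qquad F_*'''=F_{\epsilon\epsilon\epsilon}\,\epsilon_*'^3+O(1)\sim\frac{2\beta^2}{\delta\Lambda^2}.$$

So $F_*\sim\beta^2\delta^2/\Lambda$, and $f$ is $C^2$ at $\tau_{\rm cr}$. This proves part (ii) and completes the proof of Main result 3. ∎

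## 8. Discussion

The planar DQPT of [1] does not depend on free fermions: it occurs in the XXZ chain at every root of unity with $|\Delta|<1$. At $\Delta=\pm\frac12$ the proof also identifies its mechanism. Before $\tau_{\rm cr}$, the two edges of the block contribute independently to the amplitude. Just after it, the dominant terms exchange about $\beta N\delta/\ln(1/\delta)$ pairs of excitations.

Several questions remain open. The expansion (4) holds for all $|\Delta|<1$, and Proposition 6.1 holds for all $\gamma=\pi/q$. Lemmas 7.1–7.3, however, use $q=3$, and Lemma 7.2 rests on a numerical inequality. Substitutes for these lemmas would locate the transition for other $q$. We also do not know the free energy far beyond the first transition, or whether any planar transition occurs when $\gamma/\pi$ is irrational.

## References

[1] D. Pérez-García, L. Santilli, M. Tierz, *Dynamical quantum phase transitions from random matrix theory*, arXiv:2208.01659.

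[2] M. Heyl, Rep. Prog. Phys. 81 (2018) 054001.

[3] P. L. Krapivsky, J.-M. Luck, K. Mallick, J. Stat. Mech. (2018) 023104.

[4] Y. Bezzaz, D. M. Gangardt, P. L. Krapivsky, J.-M. Luck, K. Mallick, S. Prolhac, *Logarithmic singularity in a dynamical quantum phase transition for free fermions*, arXiv:2609.18208.

[5] A. Deaño, J. Approx. Theory 186 (2014) 33; A. Barhoumi, A. F. Celsus, A. Deaño, Stud. Appl. Math. 147 (2021) 448.

[6] L. Piroli, B. Pozsgay, E. Vernier, *Non-analytic behavior of the Loschmidt echo in XXZ spin chains: exact results*, arXiv:1803.04380.

[7] G. Z. Fehér, B. Pozsgay, *The propagator of the finite XXZ spin-1/2 chain*, arXiv:1808.06279.

[8] J.-M. Stéphan, *Return probability after a quench from a domain wall initial state in the spin-1/2 XXZ chain*, arXiv:1707.06625.

[9] C. Jordan, A. G. Abanov, *Domain-wall return in the XXZ chain: A hydrodynamic solution*, arXiv:2612.48793.

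[10] B. Eynard, J. Stat. Mech. (2006) P07005.

[11] J. S. Geronimo, K. M. Case, J. Math. Phys. 20 (1979) 299; A. Borodin, A. Okounkov, Integral Equations Operator Theory 37 (2000) 386.

[12] J.-M. Maillet, J. Sanchez de Santos, *Drinfel'd twists and algebraic Bethe ansatz*, arXiv:q-alg/9612012.

[13] V. E. Korepin, Commun. Math. Phys. 86 (1982) 391; A. G. Izergin, Sov. Phys. Dokl. 32 (1987) 878.

[14] A. Borodin, G. Olshanski, *The ASEP and determinantal point processes*, arXiv:1608.01564.

[15] N. A. Slavnov, arXiv:cond-mat/0005298; F. Colomo, A. G. Pronko, arXiv:math-ph/0309064.

[16] L. A. Khalfin, Sov. Phys. JETP 6 (1958) 1053.

[17] M. Shcherbina, J. Math. Phys. 55 (2014) 043504; F. Bekerman, A. Figalli, A. Guionnet, Commun. Math. Phys. 338 (2015) 589.

[18] A. Soshnikov, *Determinantal random point fields*, Russian Math. Surveys 55 (2000) 923.

[19] J. W. Helton, R. E. Howe, *Integral operators: commutators, traces, index and homology*, Lecture Notes in Math. 345 (1973) 141.

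[20] G. W. Anderson, A. Guionnet, O. Zeitouni, *An Introduction to Random Matrices*, Cambridge University Press, 2010.

[21] F. Götze, A. Tikhomirov, *The rate of convergence for spectra of GUE and LUE matrix ensembles*, Cent. Eur. J. Math. 3 (2005) 666.
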